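\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{question}[theorem]{Question}

\newcommand\EE{\mathbb E}
\newcommand\PP{\mathbb P}
\newcommand\eps{\varepsilon}

\title{Slow Row Equalization on Almost All Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 05C42, 05C85; Secondary 05C65, 05C80, 90C25}
\begin{document}

\begin{abstract}
Billig's row equalization algorithm finds a densest subhypergraph together with a certificate of optimality. It was conjectured to stop after logarithmically many sweeps on generic inputs. We prove that with Billig's initialization and a lexicographically sorted edge list it needs at least $n^{1/18-o(1)}$ sweeps on almost every graph with $n$ vertices, while with randomly chosen edges a vanishing fraction of one sweep suffices. On almost every graph, the sorted order needs $\Omega(n)$ sweeps from a suitable initial matrix, and no order or initial matrix needs more than $O(n\log n)$. We also show that the worst case over unweighted hypergraphs with polynomially many hyperedges is $\Theta(n^2\log n)$ sweeps.
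\end{abstract}

\maketitle

\section{Introduction}

Let $H$ be an unweighted hypergraph with $n$ vertices and $m$ hyperedges. Its density is $\alpha(H)=m/n$. Billig \cite{Bi} searches for a densest subgraph of $H$ by means of {\it support matrices}. Such a matrix $A$ has a row for each hyperedge, and this row distributes a unit of mass among the vertices of the hyperedge. Write $s_v$ for the sum in the column of a vertex $v$. The largest column sum $s_{\max}(A)$ bounds the density of every subgraph, and for an optimal $A$ the bound is attained.

The algorithm of \cite[Section 7]{Bi} starts from the {\it standard matrix}, in which every hyperedge is divided among its vertices in inverse proportion to their degrees. A {\it row equalization} redistributes one hyperedge so that afterwards its mass sits only on those of its vertices which have the smallest column sum. A {\it sweep} applies this operation once to each row.

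A subgraph $H'$ is extracted from $A$ as follows. We choose a vertex with the largest column sum, and keep adding any hyperedge that has mass on a chosen vertex, together with all of its vertices. The algorithm {\it stops} when
\begin{equation}\label{stop}
s_{\max}(A)-\alpha(H')<\frac1{qn},
\end{equation}
where $q$ is the denominator of $\alpha(H')$. This inequality certifies that $H'$ is optimal.

A sweep takes linear time, so the cost of the method is determined by the number of sweeps. Billig left this number open and conjectured, on the basis of experiments, that it is $O(\log n)$ for generic hypergraphs. The conjecture does not fix a model of a generic input or an order of the rows. We take the uniform distribution on graphs with vertex set $\{1,\ldots,n\}$, and list the edges $(i,j)$, $i<j$, lexicographically. We call this the {\it sorted order}. It is the order obtained by reading an adjacency matrix or sorted adjacency lists. ``Almost every'' means with probability tending to $1$. Our main result is that in this setting the conjecture fails by a power of $n$.

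\begin{theorem}\label{main}
There is a constant $C$ such that almost every graph $G$ has the following properties. It is its own densest subgraph. If the algorithm starts from the standard matrix and uses the sorted order, then
$$s_{\max}(A)-\alpha(G)\geq \frac1{\log n}$$
after each of the first $n^{1/18}/\log^C n$ sweeps. In particular, it does not stop during these sweeps.
\end{theorem}

The densest subgraph is trivial here. What is slow is the convergence of the column sums, and with it the certificate. The next theorem shows that the order of the rows is responsible, and determines how slow an order can be. Put $x_v=s_v-\alpha(G)$, and let $\|x\|$ be the Euclidean norm.

\begin{theorem}\label{orders}
The following holds for almost every graph.

\noindent
(a) For every initial support matrix and every order of the rows, $O(n)$ sweeps halve $\|x\|$, and the algorithm stops after $O(n\log n)$ sweeps.

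\noindent
(b) There is an initial support matrix from which the sorted order needs $\Omega(n)$ sweeps to halve $\|x\|$, and $\Omega(n)$ sweeps to stop.

\noindent
(c) Start from the standard matrix and equalize independent uniformly random rows. Then with probability $1-o(1)$ condition (\ref{stop}) holds after $\lceil n^{3/2}\log^2 n\rceil=o(m)$ operations.
\end{theorem}

Thus, measured by the worst halving time over initial matrices, the sorted order is within a constant factor of the worst of all $m!$ orders. Finally, we find the rate of convergence for arbitrary unweighted hypergraphs.

\begin{theorem}\label{worst}
On every unweighted hypergraph, for every initial support matrix and every order of the rows, the algorithm stops after $O(n^2\log(mn))$ sweeps. There are hypergraphs with $m=n+1$ on which it needs $\Omega(n^2\log n)$ sweeps from the standard matrix in the sorted order.
\end{theorem}

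Row equalization is cyclic block coordinate descent for $\sum_v s_v^2$. Load balancing by such local adjustments goes back to Hajek \cite{H}. For graphs the same iteration was proposed by Zhu, Liu, Feng and Cheng \cite{Z}, who prove that it converges.

The known explicit linear rates concern related methods for decomposable submodular functions. Nishihara, Jegelka and Jordan \cite{NJJ} give upper and lower bounds for alternating projections, the latter on a cycle. Ene, Nguyen and V\'egh \cite{ENV} show that {\it random} coordinate descent gains a constant factor in $O(n^2m)$ steps. Nguyen and Ene \cite{NE} apply its accelerated version, which needs $O(nm)$ steps, to densest subgraphs. Theorem \ref{worst} gives the unaccelerated rate for every deterministic order. This is not automatic: Sun and Ye \cite{SY} construct quadratic functions on which cyclic descent is slower than random descent by the square of the dimension. Their examples, like those of \cite{NJJ}, are specially designed. Theorems \ref{main} and \ref{orders}(c) give a polynomial gap between the two methods on almost every graph. We are not aware of an earlier lower bound of this kind for the densest subgraph problem.

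The reason for Theorem \ref{main} is that a sorted sweep nearly reverses the slowly varying part of the vector $(x_1,\ldots,x_n)$ instead of averaging it out. A similar effect is known in thermodynamics, where two bodies divided into small parts can almost exchange their temperatures through pairwise contacts \cite{MP}. Our difficulty is that the process is not linear. The initial $x_v$ are of order $\sqrt n$, while an edge can move at most one unit of mass. So the first sweep drives many entries of $A$ to zero, and these entries obstruct all later sweeps.

The paper is organized as follows. In Section \ref{prelim} we introduce a linear function of $x$ which a sweep almost negates. Sections \ref{first} and \ref{decay} study the first sweep, and Section \ref{mproof} completes the proof of Theorem \ref{main}. Theorems \ref{orders} and \ref{worst} are proved in Sections \ref{other} and \ref{hyper}.

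\section{Row equalization on a random graph}
\label{prelim}

Throughout, $n$ is large, and $c,C$ are positive absolute constants which may change from line to line. We write $a\lesssim b$ for $a\leq b\log^C n$. An event is {\it very likely} if it fails with probability $O(n^{-10})$.

Let $G$ be a graph on $V=\{1,\ldots,n\}$ with density $\alpha$ and degrees $d_v$. We call $x_v=s_v-\alpha$ the {\it excess} of $v$. The excesses sum to zero. Their vector after $t$ sweeps is denoted by $x^t$.

Consider an edge $(i,j)$, $i<j$, whose row has entries $a_i,a_j$, and put $g=x_i-x_j$. Equalization moves from $i$ to $j$ the amount $\delta$, which is the point of $[-a_j,a_i]$ closest to $g/2$. The difference which remains is $r=g-2\delta$.

\begin{lemma}\label{basic}
(a) Each of $\delta,r$ is zero or has the sign of $g$. The operation does not increase $\|x\|_\infty$, and it decreases $\|x\|^2$ by $2\delta^2+2\delta r$.

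\noindent
(b) If $r\neq0$, then the new entry at the endpoint with larger excess is $0$.

\noindent
(c) For fixed $a_i,a_j$ the operation, as a map of $x$, does not increase $\ell_1$, $\ell_2$ or $\ell_\infty$ distances. Changing $a_i,a_j$ by at most $t$ changes $\delta$ by at most $t$.
\end{lemma}

\begin{proof}
Since $\delta$ is a non-decreasing $\frac12$-Lipschitz function of $g$, the difference of two inputs gets multiplied by a doubly stochastic matrix. This gives the first claim of (c). The other claims are immediate.
\end{proof}

In a sorted sweep we let {\it all} pairs $(i,j)$ meet, with $\delta_{ij}=0$ for non-edges. The pairs $(i,i+1),\ldots,(i,n)$ form {\it pass} $i$. Every vertex meets the other vertices in increasing order. Operations on disjoint pairs commute, so any order of the pairs with this property produces the same numbers. We will use such rearrangements freely.

For $1\leq w\leq n+1$, let $x_v(w)$ be the excess of $v$ when, in the given sweep, it has met exactly the vertices smaller than $w$, other than itself. For every pair $i<j$ put $g_{ij}=x_i(j)-x_j(i)$. Define
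$$F(x)=\sum_{v=1}^n\varphi_vx_v,\qquad \varphi_v=v-\frac{n+1}2 .$$
Since the excesses sum to zero,
\begin{equation}\label{Fmax}
|F(x)|\leq \tfrac n2\|x\|_1\leq n^2\max_v x_v .
\end{equation}

\begin{lemma}\label{flux}
If a sorted sweep takes $x$ to $x'$, then
$$F(x')+F(x)=-\sum_{i<j}(g_{ij}-\delta_{ij}).$$
\end{lemma}

\begin{proof}
We realize the sweep by adjacent transpositions, as in the study of Jacobi orderings \cite{LP}. Arrange the vertices in a list $1,\ldots,n$, and transpose $i$ and $j$ when they meet. Just before this they occupy positions $j-i$ and $j-i+1$. The meeting increases the sum of the products of position and excess by $g_{ij}-\delta_{ij}$. This sum is $F(x)$ at the start. At the end the list is reversed, and the sum is $-F(x')$.
\end{proof}

From now until Section \ref{hyper}, $G$ is uniformly random. Put $d=(n-1)/2$, $D_v=d_v-d$ and $\eps=\sqrt{(\log n)/n}$. Let $e(S)$ be the number of edges inside $S\subset V$, and $e(S,\bar S)$ the number of edges leaving $S$.

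\begin{lemma}\label{typical}
The following properties are very likely.

\noindent
(a) All $D_v$ are $O(\sqrt{n\log n})$. The non-zero entries of the standard matrix are $\frac12+O(\eps)$, and its excesses are $x^0_v=D_v/4+O(\log n)$.

\noindent
(b) For all $S$ we have $e(S,\bar S)\geq|S||\bar S|/3$ and $\alpha|S|-e(S)\geq|S||\bar S|/8$. In particular, $G$ is its own densest subgraph.
\end{lemma}

\begin{proof}
Hoeffding's inequality and a union bound give the estimates for $D_v$ and $e(S,\bar S)$, as well as $\alpha=d/2+O(\sqrt{\log n})$. Applied conditionally on the neighbourhood of $v$, they also give $\sum_{w\sim v}D_w=O(n\sqrt{\log n})$. The standard entry of an edge $vw$ at $v$ is
$$\frac{d_w}{d_v+d_w}=\frac12+\frac{D_w-D_v}{4d}+O\Big(\frac{\log n}n\Big).$$
Summing over $w\sim v$ we obtain (a). For (b) note that
$$2\alpha|S|-2e(S)=e(S,\bar S)-\sum_{v\in S}(d_v-2\alpha).$$
The last sum only changes sign when $S$ is replaced by $\bar S$, so it is $O(\min(|S|,|\bar S|)\sqrt{n\log n})$.
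\end{proof}

The sum in Lemma \ref{flux} includes non-edges, which we control by nearby edges. The distance between pairs $i<j$ and $v<w$ is $\max(|i-v|,|j-w|)$. Let $\ell_{ij}$ be the least $\ell$ such that $G$ has a path $i,j',i',j$ with $|i'-i|\leq\ell$ and $|j'-j|\leq\ell$. Let $N_{ij}$ be the set of edges within distance $\ell_{ij}$ of $(i,j)$.

\begin{lemma}\label{local}
For $\ell\leq\log^2n$ we have $\PP(\ell_{ij}>\ell)\leq Ce^{-c\ell}$. Hence it is very likely that all $\ell_{ij}$ are at most $\log^2 n$. In this case, in every sorted sweep,
$$|g_{ij}|\leq7\sum_{e\in N_{ij}}|g_e|.$$
\end{lemma}

\begin{proof}
There are at least $\ell/2-3$ edge-disjoint candidates for the path, each present with probability $1/8$. Given a path, consider the numbers
$$x_i(j),\ x_i(j'),\ x_{j'}(i),\ x_{j'}(i'),\ x_{i'}(j'),\ x_{i'}(j),\ x_j(i'),\ x_j(i).$$
Each of the seven consecutive differences is either $\pm g_e$ for an edge of the path, or a sum of terms $\pm\delta_e$ over distinct edges of $N_{ij}$.
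\end{proof}

\section{The first sweep}
\label{first}

In this section and the next we consider the first sorted sweep from the standard matrix. Set
$$I=\lceil n^{1/2}\log n\rceil,\quad J=\lceil n^{2/3}\log n\rceil,\quad \lambda=n^{1/3}\log^2n,\quad M=\lambda\log^2n .$$
Let $U=\{1,\ldots,J\}$, and let $X$ be the set of pairs $i<j$ with $i\leq I$ or $j\leq J$. Then $|X|\lesssim n^{3/2}$. We may process the pairs inside $U$ first, then the rest of $X$, and then all other pairs. We will show that the pairs of $X$ already reduce the excesses from about $n^{1/2}$ to about $n^{1/3}$.

\begin{proposition}\label{amplitude}
It is very likely that $|x_v(w)|\leq M$ whenever $w>J$, and whenever $v>J$ and $w>I$. In particular, once $X$ has been processed, all excesses remain at most $M$ in absolute value forever.
\end{proposition}

We begin with the pairs inside $U$, where we use two classical results. Tusn\'ady's inequality \cite{BM} states that a binomial variable $b$ with parameters $N,\frac12$ can be coupled with a standard normal variable $Z$ so that $|b-N/2-Z\sqrt N/2|\leq1+Z^2/8$. The Gaussian isoperimetric inequality \cite[Chapter 10]{BLM} states that for a standard normal vector $Z$ and a Borel set $\mathcal A$,
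$$\PP(Z\in\mathcal A)\geq\PP(Z_1\leq a)\ \Longrightarrow\ \PP({\rm dist}(Z,\mathcal A)\leq t)\geq\PP(Z_1\leq a+t).$$

\begin{lemma}\label{corner}
It is very likely that $|x_v(J+1)|\leq\lambda$ for all $v\in U$.
\end{lemma}

\begin{proof}
The numbers of neighbours outside $U$ of the vertices of $U$ are independent binomial variables, independent of the induced graph $G[U]$. Couple them with independent standard normal variables $Z_v$, and put $\sigma=\sqrt{n-J}/8$. By Lemma \ref{typical}, it is very likely that $x_v^0=\sigma Z_v+O(\sqrt{J\log n})$ and that all degrees in $G[U]$ are at least $J/3$.

Let $y_v(w)$ be the values produced by a sorted sweep of $G[U]$ from the vector $\sigma Z$, with both entries of each edge equal to $\frac12$. The pairs with a fixed sum $i+j$ are disjoint, so the sweep of $G[U]$ splits into fewer than $2J$ rounds of disjoint pairs. By Lemma \ref{basic}(c), very likely
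$$|x_v(J+1)-y_v(J+1)|\leq C\sqrt{J\log n}+CJ\eps\leq\lambda/2 .$$

Now fix $G[U]$ and put $\kappa=n^{1/3}$. Each $y_w(v)$ is an odd $\sigma$-Lipschitz function of $Z$. Isoperimetry applied to the set $\{y_w(v)\leq0\}$ gives
$$\PP(y_w(v)>\kappa)\leq\tfrac12-2\beta,\qquad\beta=cn^{-1/6}.$$
Fix $v$, and let $W$ be the set of its neighbours in some interval of $U$. Let $K(t)$ be the number of $w\in W$ with $y_w(v)>t$. By Markov's inequality, the set $\mathcal A$ of those $Z$ for which $K(\kappa)\leq(\frac12-\beta)|W|$ has probability at least $2\beta\geq1/n$. So with probability at least $1-n^{-13}$ the point $Z$ is within $C\sqrt{\log n}$ of $\mathcal A$.

The numbers $y_w(v)$ with $w>v$ are coordinates of the state before pass $v$. Those with $w<v$ are coordinates of the state after the pairs inside $\{1,\ldots,v-1\}$. Hence the vector $(y_w(v))_{w\in W}$ is a $2\sigma$-Lipschitz function of $Z$. Moving $Z$ by $C\sqrt{\log n}$ therefore changes at most $C\sigma^2\kappa^{-2}\log n$ of its coordinates by more than $\kappa$. It is thus very likely that for all $v$ and all intervals
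$$K(2\kappa)\leq(\tfrac12-\beta)|W|+C\kappa\log n .$$

Suppose that $y_v(w)>2\kappa+1$ for all $w$ in an interval. Then $v$ loses exactly $\frac12$ to each $w\in W$ with $y_w(v)\leq2\kappa$, and gains at most $\frac12$ from each other $w\in W$. Its net gain over the interval is at most $-\beta|W|+C\kappa\log n$. The interval cannot be all of $U$, because $y_v(1)=O(\sqrt{n\log n})$ while $\beta J/3\geq c\sqrt n\log n$. So there is a last $w\in U$ with $y_v(w)\leq2\kappa+1$. Applying the estimate to the interval which follows it, we get $y_v(J+1)\leq C\kappa\log n\leq\lambda/2$. The lower bound is symmetric.
\end{proof}

\begin{proof}[Proof of Proposition \ref{amplitude}]
We process the rest of $X$ by letting $j=J+1,\ldots,n$ in turn meet $1,\ldots,I$. We compare the excess of $j$ with the trajectory it would follow if all its partners had excess zero.

Divide $\{J+1,\ldots,n\}$ into intervals of length between $\lambda$ and $2\lambda$, called windows. For $j$ in a window $W$, let $4\zeta_j$ be the number of neighbours of $j$ outside $U\cup W$, minus its expectation. It is very likely that $|x_j^0-\zeta_j|\leq\lambda$ for all $j$. Write $[t]$ for the point of $[-\frac12,\frac12]$ closest to $t$, and define
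$$u_j(1)={\rm sgn}(\zeta_j)\max(|\zeta_j|-\lambda,0),\qquad u_j(i+1)=u_j(i)-\xi_{ij},$$
where $\xi_{ij}=[u_j(i)/2]$ if $(i,j)$ is an edge, and $\xi_{ij}=0$ otherwise. Note that $|u_j(i)|\leq\frac12$ as soon as $j$ has at least $2|u_j(1)|$ neighbours smaller than $i$. In particular, very likely $|u_j(I+1)|\leq\frac12$ for all $j$. Let $\chi_{ij}=1$ if $(i,j)$ is an edge and $|u_j(i)|\leq\frac12$, and let $\chi_{ij}=0$ otherwise.

Fix $i\leq I$ and a window $W$. The pairs $(\xi_{ij},\chi_{ij})$, $j\in W$, are independent, since they depend on disjoint sets of potential edges. Each $\xi_{ij}$ is symmetric and bounded. We have $\chi_{ij}=1$ if $(i,j)$ is an edge, $j$ has at least $(i-1)/2$ neighbours smaller than $i$, and $|\zeta_j|\leq\lambda+(i-1)/4$. These three events are independent, so $\EE\chi_{ij}\geq c(i+\lambda)/I$. Since $\lambda^2/I\geq n^{1/6}$, the inequalities of Hoeffding and Chernoff show that very likely, for all $i,W,k$,
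\begin{equation}\label{window}
\Big|\sum_{j\in W,\ j\leq k}\xi_{ij}\Big|\leq C\sqrt{\lambda\log n},\qquad\sum_{j\in W}\chi_{ij}\geq\frac{c\lambda(i+\lambda)}I .
\end{equation}

The rest of the argument is deterministic. Put $\psi(t)=\cosh(t/\lambda)$ and $\omega_i=1/(i+\lambda)$. Let $y_{ij}=x_i(j)$ and $z_{ij}=x_j(i)-u_j(i)$, so that $|z_{1j}|\leq2\lambda$. Dropping the indices, an edge $(i,j)$ replaces $y,z$ with
$$y^+=y-\eta+\xi+O(\eps),\qquad z^+=z+\eta+O(\eps),$$
where $\eta=[(y-z-u)/2]-[-u/2]$. The number $\eta$ lies between $0$ and $(y-z)/2$, and $|\eta|\leq1$. As $\eps\leq1/\lambda$, Taylor's formula gives
$$\psi(y^+)+\psi(z^+)\leq\psi(y-\eta)+\psi(z+\eta)+\xi\psi'(y)+C\lambda^{-2}(\psi(y)+\psi(z)).$$
By convexity, $\psi(y-\eta)+\psi(z+\eta)\leq\psi(y)+\psi(z)$. If $\chi=1$ and $|y|\geq|z|+\lambda$, then $|\eta|\geq\frac14$, and the two sides differ by at least
$$\tfrac14\big(\psi'(|y|-1)-\psi'(|z|+1)\big)\geq c\psi(y)/\lambda\geq c\omega_i\psi(y).$$
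If $|y|<|z|+\lambda$, then $\psi(y)\leq3\psi(z)$, so $c\omega_i\psi(y)\leq\omega_i\psi(z)/4$ for small $c$. Also $C\lambda^{-2}\leq\omega_i/4$. Thus for all pairs, including non-edges,
$$\psi(y_{i,j+1})+\psi(z_{i+1,j})\leq\psi(y_{ij})+(1+\omega_i/2)\psi(z_{ij})+\rho_{ij},$$
where
$$\rho_{ij}=\xi_{ij}\psi'(y_{ij})+(C\lambda^{-2}-c\omega_i\chi_{ij})\psi(y_{ij}).$$
Multiply by $\omega_i$ and sum over $i\leq I$. The terms with $z$ telescope, because $\omega_i(1+\omega_i/2)\leq\omega_{i-1}$, and we have $\omega_0\psi(z_{1j})\leq1$. With $\Psi_j=\sum_{i\leq I}\omega_i\psi(y_{ij})$ we obtain
\begin{equation}\label{potential}
\Psi_{j+1}+\omega_I\psi(z_{I+1,j})\leq\Psi_j+1+\sum_{i\leq I}\omega_i\rho_{ij}.
\end{equation}

Let $W$ be a window with first element $k$. Since $|y_{i,j+1}-y_{ij}|\leq1$, all $\psi(y_{ij})$ with $j\in W$ are within a constant factor of $\psi(y_{ik})$. The maximum modulus and the total variation of $\psi'(y_{ij})$ on $W$ are at most $C\psi(y_{ik})/\lambda$. Summation by parts and (\ref{window}) yield
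$$\sum_{j\in W}\rho_{ij}\leq\Big(C\sqrt{\frac{\log n}\lambda}+\frac C\lambda-\frac{c\lambda}I\Big)\psi(y_{ik})\leq0,$$
because $\lambda^{3/2}=\sqrt n\log^3n$ is much larger than $I\sqrt{\log n}$.

By Lemma \ref{corner}, $\Psi_{J+1}\leq n$. Summing (\ref{potential}) over whole windows, we get $\Psi_j\leq2n$ at the boundaries of the windows. Hence $\Psi_j\leq Cn$ for all $j$. The same summation gives $\omega_I\psi(z_{I+1,j})\leq2n$ for all $j$. So all $y_{ij}$ and $z_{I+1,j}$ are $O(\lambda\log n)$. Together with Lemma \ref{corner}, this bounds all excesses by $M$ when $X$ is finished. Lemma \ref{basic}(a) preserves the bound from then on.
\end{proof}

In the first sweep, $r_e\neq0$ implies $|\delta_e|\geq\frac13$ by Lemma \ref{basic}(b). The edges outside $X$ decrease $\|x\|^2$ by at most $nM^2$ in total, and satisfy $|r_e|\leq2M$. So very likely, in the first sweep,
\begin{equation}\label{outside}
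\sum_{e\notin X}\delta_e^2\leq nM^2,\quad\sum_{e\notin X}|r_e|\leq2nM^2,\quad\sum_{e\notin X}g_e^2\leq CnM^3\lesssim n^2 .
\end{equation}

\section{Decay of the norm}
\label{decay}

Proposition \ref{amplitude} gives $\|x^1\|^2\lesssim n^{5/3}$. The argument of Section \ref{mproof} needs an exponent strictly below $5/3$.

\begin{proposition}\label{norm}
We have $\EE\|x^1\|^2\lesssim n^{14/9}$.
\end{proposition}

\begin{proof}
Excesses never exceed $n$ in absolute value, so the failure of a very likely event contributes $o(1)$ to each expectation below. Put $R=\lfloor n^{8/9}\rfloor$ and $L=\lfloor n^{4/9}/\log n\rfloor$. Divide $\{R+1,\ldots,n\}$ into intervals $W$ of length between $L$ and $2L$. For $2J\leq i\leq R$ let $z$ be the vector of excesses before pass $i$, let $z(W)=\sum_{j\in W}z_j$, and put $Q_i=\EE\|z\|^2$. We estimate in turn the variances of the sums $z(W)$, their means, and the variation of $z$ within each interval.

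Add or delete one edge of a graph with all degrees at least $n/3$. This changes $\alpha$ by $1/n$, and changes $O(n)$ other rows of the standard matrix by $O(1/n)$ each. By Lemma \ref{basic}(c), $z$ changes by $O(1)$ in the $\ell_1$ norm. Hence the squares of the changes of the $z(W)$ add up to $O(1)$. The Efron--Stein inequality \cite[Theorem 3.1]{BLM} bounds the variance of a function of independent variables by half the sum of the expected squared changes caused by resampling one variable. It gives
\begin{equation}\label{var}
\sum_W{\rm Var}\,z(W)\leq Cn^2 .
\end{equation}

Let $\mu_j=\EE z_j$. Let $\pi$ be a cyclic shift of $\{R+1,\ldots,n\}$, which exchanges two complementary intervals $V_1,V_2$. We can carry out passes $1,\ldots,i-1$ by first treating their pairs inside $\{1,\ldots,R\}$, and then letting $j=R+1,\ldots,n$ in turn meet $1,\ldots,i-1$. Relabelling $G$ by $\pi$ preserves its distribution. It amounts to performing the same operations on $G$ with $V_2$ taken before $V_1$.

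When either of these two runs reaches $V_k$, the vertices of $V_k$ still have their initial excesses. By Proposition \ref{amplitude}, applied to both labellings, the excesses of $1,\ldots,i-1$ are then very likely bounded by $M$. By Lemma \ref{basic}(c), the two results on $V_k$ differ by at most $2M\sqrt R$ in the $\ell_2$ norm. Taking expectations,
$$\sum_{j>R}(\mu_j-\mu_{\pi(j)})^2\leq CRM^2 .$$
The average of the left side over all shifts is $2\sum_{j>R}(\mu_j-\bar\mu)^2$, where $\bar\mu$ is the average of these $\mu_j$. Also $(n-R)|\bar\mu|\leq RM+1$, since the excesses sum to zero. Thus $\sum_{j>R}\mu_j^2\leq CRM^2$, and with (\ref{var}) we get
\begin{equation}\label{blocks}
\EE\sum_W\frac{z(W)^2}{|W|}\leq C\Big(\frac{n^2}L+RM^2\Big).
\end{equation}

Now look at pass $i$. If $k$ is the first element of $W$ and $j\in W$, then $|z_j-x_i(k)|\leq|g_{ij}|+\sum_{l\in W}|\delta_{il}|$. Therefore
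$$\sum_{j\in W}z_j^2-\frac{z(W)^2}{|W|}\leq\sum_{j\in W}(z_j-x_i(k))^2\leq2\sum_{j\in W}g_{ij}^2+8L^2\sum_{j\in W}\delta_{ij}^2 .$$
The vertices $1,\ldots,R$ very likely contribute at most $RM^2$ to $\|z\|^2$. Using (\ref{blocks}) and Lemma \ref{basic}(a), we arrive at
$$Q_i\leq4L^2(Q_i-Q_{i+1})+2\,\EE\sum_{j>R}g_{ij}^2+C\Big(\frac{n^2}L+RM^2\Big).$$
The last term is $\lesssim n^{14/9}$. By Lemma \ref{local} and (\ref{outside}), the sum of the middle terms over $2J\leq i\leq R$ is $\lesssim n^2$. Add the inequalities for $h=8L^2$ consecutive values of $i$. Since $Q_i$ is non-increasing,
$$Q_{i+h}\leq\tfrac12Q_i+n^{14/9}\log^Cn .$$
We can iterate this at least $c\log^2n$ times between $2J$ and $R$, starting from $Q_{2J}\leq n^3$. Hence $\EE\|x^1\|^2\leq Q_R\lesssim n^{14/9}$.
\end{proof}

\section{Proof of the Main Theorem}
\label{mproof}

We first check that $F$ is large at the start.

\begin{lemma}\label{start}
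For almost every graph, the standard matrix satisfies $|F(x^0)|\geq2n^2/\log n$.
\end{lemma}

\begin{proof}
The variable $\sum_vD_v^2$ has mean $n(n-1)/4$ and variance $O(n^3)$. So by Lemma \ref{typical}, almost every graph has $\|x^0\|\geq cn$ and $\|x^0\|_\infty\leq C\sqrt{n\log n}$. Conditionally on the isomorphism class of $G$, the variable $F(x^0)$ is distributed as $\sum_v\varphi_{\pi(v)}x_v^0$ for a uniform permutation $\pi$. This sum has mean zero and variance $\tau^2=\|\varphi\|^2\|x^0\|^2/(n-1)\geq cn^4$. By Bolthausen's theorem \cite{Bo}, its distribution function differs from that of a centred normal variable with variance $\tau^2$ by at most
$$\frac C{n\tau^3}\sum_v|\varphi_v|^3\sum_v|x_v^0|^3\leq C\frac{\|x^0\|_\infty}{\|x^0\|}=o(1).$$
The claim follows.
\end{proof}

Fix a graph which satisfies the conclusions of Lemmas \ref{typical}, \ref{local}, \ref{start} and Proposition \ref{amplitude}, and for which $\|x^1\|^2\lesssim n^{14/9}$. By Proposition \ref{norm} and Markov's inequality, almost every graph qualifies. Superscripts on $g,\delta,r$ will indicate the sweep. We estimate the sum in Lemma \ref{flux} for the first $T$ sweeps.

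Consider the first sweep. The pairs inside $U$ contribute at most $2J^2\|x^0\|_\infty\lesssim n^{11/6}$. For the pairs with $i\leq I$ and $j>J$ write $g_{ij}-\delta_{ij}=x_i(j+1)-x_j(i)$. The terms $x_i(j+1)$ contribute at most $InM\lesssim n^{11/6}$. The excesses before pass $i$ sum to zero, so $|\sum_{j>J}x_j(i)|\leq J\|x^0\|_\infty$, and the terms $x_j(i)$ contribute $\lesssim n^{5/3}$.

Outside $X$ we use $|g-\delta|\leq|g|$. The pairs outside $X$ within distance $\log^2n$ of $X$ contribute $\lesssim nM$. By Lemma \ref{local} and (\ref{outside}), the remaining pairs contribute
$$\lesssim\sum_{e\notin X}|g_e^1|\leq2n\sqrt{nM^2}+2nM^2\lesssim n^{11/6}.$$
Altogether,
\begin{equation}\label{sweepone}
|F(x^1)+F(x^0)|\lesssim n^{11/6}.
\end{equation}

In the later sweeps all $|g_e^t|$ and $|r_e^t|$ are at most $2M$, and
\begin{equation}\label{budget}
\sum_{t\geq2}\sum_e(\delta_e^t)^2\leq\|x^1\|^2\lesssim n^{14/9}.
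\end{equation}
Let $B$ be the set of edges with $\sum_{t=2}^T|\delta_e^t|>\frac1{12}$. By (\ref{budget}) and the Cauchy--Schwarz inequality, $|B|\lesssim Tn^{14/9}$. Fix $t$ with $2\leq t\leq T$. If $r_e^t\neq0$, then by Lemma \ref{basic}(b) the total transfer $\delta_e^1+\ldots+\delta_e^t$ has the sign of $r_e^t$ and has modulus at least $\frac13$. Consequently
\begin{equation}\label{sign}
\delta_e^1r_e^t\geq\tfrac14|r_e^t|\qquad\text{for }e\notin B .
\end{equation}

To bound the sum of the left sides, we run sweeps $1$ and $t$ side by side, starting from the moment when both have finished $X$. We follow the inner product of the two vectors of excesses. An edge $e$ changes it by
$$-\delta_e^1g_e^t-\delta_e^tg_e^1+2\delta_e^1\delta_e^t=-\delta_e^1r_e^t-\delta_e^tg_e^1 .$$
The inner product never exceeds $nM^2$ in absolute value. So by (\ref{outside}) and (\ref{budget}),
$$\sum_{e\notin X}\delta_e^1r_e^t\leq2nM^2+\Big(\sum_e(\delta_e^t)^2\Big)^{1/2}\Big(\sum_{e\notin X}(g_e^1)^2\Big)^{1/2}\lesssim n^{16/9}.$$
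Now use (\ref{sign}) outside $X\cup B$, and the bounds $|r_e^t|\leq2M$, $|\delta_e^1|\leq1$ on $X\cup B$. This gives
$$\sum_e|r_e^t|\lesssim n^{16/9}+M(|X|+|B|)\lesssim Tn^{17/9}.$$
By (\ref{budget}) we also have $\sum_e|\delta_e^t|\lesssim n^{16/9}$. Lemmas \ref{flux} and \ref{local} now yield
$$|F(x^t)+F(x^{t-1})|\lesssim\sum_e|g_e^t|\lesssim Tn^{17/9}.$$
Combining this with (\ref{sweepone}), we get for all $t\leq T$
$$|F(x^t)-(-1)^tF(x^0)|\lesssim T^2n^{17/9}.$$
For $T=\lfloor n^{1/18}/\log^Cn\rfloor$ with $C$ large enough, the left side is at most $n^2/\log n$. Lemma \ref{start} and (\ref{Fmax}) give $\max_vx_v^t\geq1/\log n$. No subgraph has density above $\alpha$, so (\ref{stop}) fails. Theorem \ref{main} is proved.

\section{Other orders and other initial matrices}
\label{other}

In this section we prove Theorem \ref{orders}. We assume the conclusions of Lemmas \ref{typical} and \ref{local}.

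By construction, the hyperedges of an extracted subgraph $H'$ have all of their mass on its vertices, and no other hyperedge has mass there. So $\alpha(H')$ is the average of the column sums over the vertices of $H'$. Distinct fractions with denominators at most $n$ differ by at least $n^{-2}$. Hence $\|x\|<n^{-2}$ implies $\alpha(H')=\alpha$ and (\ref{stop}).

For an edge $uv$ let $a_{uv}$ be its entry at the endpoint with larger excess, with ties broken arbitrarily. The next lemma follows the usual proof of Cheeger's inequality.

\begin{lemma}\label{cheeger}
Every support matrix of $G$ satisfies
$$\sum_{uv\in E}a_{uv}(x_u-x_v)^2\geq\frac n{512}\|x\|^2 .$$
\end{lemma}

\begin{proof}
Let $S=\{v\,|\,x_v>t\}$. The sum of $a_{uv}$ over the edges leaving $S$ is
$$\sum_{v\in S}s_v-e(S)\geq\alpha|S|-e(S)\geq\frac n{16}\min(|S|,|\bar S|).$$
Obtain $y$ from $x$ by subtracting a median of its coordinates, and put $h_v=y_v|y_v|$. Integration over the level sets of $h$ gives
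$$\frac n{16}\|y\|^2\leq\sum_{uv\in E} a_{uv}|h_u-h_v|\leq\Big(\sum_{uv\in E} a_{uv}(x_u-x_v)^2\Big)^{1/2}\sqrt{2n}\,\|y\|,$$
where we used $|h_u-h_v|\leq|x_u-x_v|(|y_u|+|y_v|)$. It remains to note that $\|y\|\geq\|x\|$.
\end{proof}

Let us prove (a). Suppose that a sweep in any order takes $x$ to $x'$. Put $\Delta=\|x\|^2-\|x'\|^2$ and $P_v=\sum_{e\ni v}|\delta_e|$. Then $\sum_vP_v^2\leq2n\sum_e\delta_e^2\leq n\Delta$. If an edge $uv$ has a positive entry at $u$ after the sweep, then right after its equalization the excess of $u$ was at most that of $v$. Thus $x'_u-x'_v\leq P_u+P_v$. Applying Lemma \ref{cheeger} to the final matrix, we get
$$\frac n{512}\|x'\|^2\leq\sum_{u<v}(P_u+P_v)^2\leq2n^2\Delta .$$
So each sweep divides $\|x\|^2$ by at least $1+1/(1024n)$. Initially $\|x\|^2\leq n^3$, and (a) follows.

For (c), equalizing an edge $uv$ decreases $\|x\|^2$ by at least
$$|\delta g|=\min(a_{uv},|g|/2)\,|g|\geq\frac{a_{uv}g^2}{\max(2,|g|)}.$$
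Starting from the standard matrix we always have $|g|\leq C\sqrt{n\log n}$. By Lemma \ref{cheeger}, a random operation multiplies the expectation of $\|x\|^2$ by at most $1-cn^{-3/2}(\log n)^{-1/2}$. Markov's inequality gives (c).

For (b) we need Lemma \ref{local} without a logarithmic loss. Let $w_e$ be the number of pairs $(i,j)$ within distance $\min(\ell_{ij},\log^2n)$ of a pair $e$. The tail bound for $\ell_{ij}$ and Minkowski's inequality give $\EE w_e^4\leq C$. Each $w_e$ depends only on the pairs within distance $2\log^2n$ of $e$. So $\sum_ew_e^2$ has mean $O(n^2)$ and variance $\lesssim n^2$, and it is at most $Cn^2$ for almost every graph. For such a graph, Lemmas \ref{flux} and \ref{local} show that a sorted sweep with all $r_e=0$ satisfies
\begin{equation}\label{linear}
|F(x')+F(x)|\leq14\sum_ew_e|\delta_e|\leq Cn\sqrt{\|x\|^2-\|x'\|^2}.
\end{equation}

There is a support matrix with excesses $x^0=100\varphi/n^2$ in which both entries of each edge lie in $[\frac14,\frac34]$. Indeed, starting from the entries $\frac12$, we need a flow with edge capacities $\frac14$ and demands $\alpha+x_v^0-d_v/2$. The total demand of a set $S$ is $O(\min(|S|,|\bar S|)\sqrt{n\log n})$. So the flow exists by Lemma \ref{typical}(b) and the max-flow min-cut theorem.

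Start from this matrix. Every transfer is at most $50/n$, so during $T\leq n/400$ sweeps no entry reaches zero and all $r_e$ vanish. Define $\beta$ by $F(x^T)=(-1)^T(1-\beta)F(x^0)$. Since $F(x^0)=\|\varphi\|\|x^0\|$, we have $\beta\geq0$ and $\|x^T\|\geq|1-\beta|\|x^0\|$. Thus $\|x^0\|^2-\|x^T\|^2\leq2\beta\|x^0\|^2$. Summing (\ref{linear}) and applying the Cauchy--Schwarz inequality, we obtain $\beta\|\varphi\|\leq Cn\sqrt{T\beta}$. As $\|\varphi\|^2=(n^3-n)/12$, this means $\beta\leq CT/n$.

For $T\leq cn$ we conclude that $\beta<\frac12$. Then $\|x^T\|>\|x^0\|/2$, and $\max_vx_v^T>1/n$ by (\ref{Fmax}). This proves (b).

\section{The worst case for hypergraphs}
\label{hyper}

We now prove Theorem \ref{worst}. Let $H$ be an unweighted hypergraph. Let $s^*$ be the vector which assigns to each vertex the density of its factor in the spectral decomposition of $H$. By \cite[Theorem 4.5]{Bi}, $s^*$ is the vector of column sums of a support matrix. Its largest coordinate is the maximum density $\alpha_1$.

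Let $s$ be the vector of column sums of any support matrix. Write $s(S)=\sum_{v\in S}s_v$, and let $e(S)$ count the hyperedges inside $S$. Then $s(S)\geq e(S)$, and $s^*(S)=e(S)$ for the upper level sets of $s^*$. Summation by parts gives $(s^*,s-s^*)\geq0$. Hence $f=\|s\|^2-\|s^*\|^2$ satisfies
\begin{equation}\label{gap}
\|s-s^*\|^2\leq f\leq2(s,s-s^*).
\end{equation}

We will charge the progress of a sweep to the gaps between sorted column sums. For unconstrained averaging this idea is due to Nedi\'c, Olshevsky, Ozdaglar and Tsitsiklis \cite{NOOT}.

\begin{proposition}\label{contract}
If a sweep in any order takes the value $f_0$ to $f$, then $f\leq16n^2(f_0-f)$.
\end{proposition}

\begin{proof}
Number the vertices so that the final column sums satisfy $s_1\geq\ldots\geq s_n$. Put $\gamma_k=s_k-s_{k+1}$ and $S_k=\{1,\ldots,k\}$. Call $k<n$ active if $\gamma_k>0$ and $s(S_k)>e(S_k)$. By (\ref{gap}) and $s^*(S_k)\geq e(S_k)$,
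$$f\leq2\sum_k\gamma_k\big(s(S_k)-s^*(S_k)\big)\leq2\sqrt{nf}\sum_{k\ \rm active}\gamma_k .$$
Thus $f\leq4n^2\sum_{k\ \rm active}\gamma_k^2$.

Perform each equalization continuously, by linear interpolation. All rising column sums end at a common level, and all falling ones end at or above that level. It follows that for each $t$ the quantity $\Phi(t)=\sum_v\max(s_v-t,0)$, computed from the current column sums, never increases. Also $2\int_0^\infty\Phi(t)\,dt$ is the current value of $\|s\|^2$.

Let $k$ be active and put $\mu=(s_k+s_{k+1})/2$. Some hyperedge ends the sweep with mass on a vertex $u\in S_k$ and contains a vertex $v\notin S_k$. Right after its equalization the column sum of $u$ was at most that of $v$. By continuity, at some moment one of these two sums equals $\mu$.

Let $\Delta(t)\geq0$ be the decrease of $\Phi(t)$ from that moment to the end of the sweep. The final $\Phi$ is linear on $[s_{k+1},s_k]$. So $\Delta$ is convex on this interval, and its slope jumps by at least $1$ at $\mu$. Hence $\Delta(\mu+t)+\Delta(\mu-t)\geq t$ for $0\leq t\leq\gamma_k/2$, and the integral of $\Delta$ over the interval is at least $\gamma_k^2/8$. These intervals do not overlap, so $f_0-f\geq\frac14\sum_{k\ \rm active}\gamma_k^2$.
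\end{proof}

Initially $f\leq m^2$, so $f<1/(4n^4)$ after $O(n^2\log(mn))$ sweeps. By (\ref{gap}), throughout the next sweep $|s_v-s_v^*|<1/(2n^2)$ for all $v$. Let $V_1=\{v\,|\,s_v^*=\alpha_1\}$. Distinct values of $s^*$ differ by at least $n^{-2}$, so the column sums on $V_1$ exceed all others. After this sweep, every hyperedge with mass on $V_1$ therefore lies inside $V_1$, and so does the extracted subgraph $H'$. Its density is the average of its column sums, and hence equals $\alpha_1$. Thus (\ref{stop}) holds, which proves the upper bound.

For the lower bound take the hyperedges
$$\{1\},\ \{1,2\},\ \{2,3\},\ \ldots,\ \{n-1,n\},\ \{n\}$$
in this order. Write the entry of $\{j,j+1\}$ at $j$ as $j/n+b_j$, and put $b_0=b_n=0$. Then $s_j=\alpha+b_j-b_{j-1}$, where $\alpha=(n+1)/n$. Taking $b=0$ shows that $\alpha$ is the maximum density. In the standard matrix $b_j=\frac12-j/n$ for $0<j<n$.

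Equalization replaces $j/n+b_j$ with the average of its two neighbouring values, which always lies in $[0,1]$. So a sweep takes $b$ to $b'$, where $2b'_j=b'_{j-1}+b_{j+1}$. Let $\theta=2\pi/n$ and $z_j=\sin(j\theta)/\cos^j\theta$. We have $z_0=z_n=0$ and $2z_j-z_{j+1}=z_{j-1}/\cos^2\theta$. Multiplying the recursion by $z_j$ and summing, we see that a sweep multiplies
$$\Lambda(b)=\sum_{j=1}^{n-1}z_{j-1}b_j$$
by $\cos^2\theta$. Initially $\Lambda(b)=(1+o(1))n/(2\pi)$. The differences $b_j-b_{j-1}$ sum to zero and are at most $s_{\max}(A)-\alpha$, so $|b_j|\leq n(s_{\max}(A)-\alpha)$. Also $|z_j|\leq2$. Hence after $t$ sweeps
$$s_{\max}(A)-\alpha\geq\frac cn\cos^{2t}\theta .$$
Condition (\ref{stop}) can hold only for an optimal $H'$, and then $q=n$. It therefore forces $\cos^{2t}\theta\leq C/n$, that is, $t=\Omega(n^2\log n)$. This completes the proof of Theorem \ref{worst}.

In conclusion, the bounds of Theorem \ref{worst} match when $m$ is polynomial in $n$, and so do the bounds on the halving time in Theorem \ref{orders}. For the standard matrix on almost every graph, our bounds $n^{1/18-o(1)}$ and $O(n\log n)$ remain far apart. We expect the upper one to be correct.

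\begin{question}
Does the sorted order need $\Omega(n\log n)$ sweeps from the standard matrix on almost every graph?
\end{question}

\end{document}
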